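\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,framed,xcolor,algorithm}
\usepackage{hyperref}
\definecolor{shadecolor}{gray}{0.9}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\PoS}{\mathrm{PoS}}
\newcommand{\Rent}{\mathrm{Rent}}
\newcommand{\one}{\mathbf{1}}

\title{On the social cost of predictions in multiagent online problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what happens to a group when each member runs an online algorithm with predictions. Our setting is the multiagent ski-rental game of Istrate, Bonchi\c{s} and Bogdan, in which $n$ agents can pool money for a license that frees all of them from rent. We consider equilibria in which every agent is $\alpha$-consistent and $r$-robust against the algorithms of the others.

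Such equilibria exist for exactly the pairs $(\alpha,r)$ that a single agent can achieve. As $n\to\infty$, the best of them has worst-case social cost exactly $\alpha/(\alpha-1)$ times the optimum, \emph{even when all predictions are correct}. There is an equilibrium without predictions whose ratio is at most $e$. So in a large group, any individual guarantee better than the classical $e/(e-1)$ forces a worse guarantee for the group.

For finite $n$, consistency $1+\varepsilon$ and $r\ge(8/\varepsilon)^3$, the best ratio is $\Theta(\min\{1/\varepsilon,\,1+\log n/\log r\})$. For deterministic agents it is $\Theta(1+n/r)$.
\end{abstract}

\section{Introduction}

Predictions let an online algorithm improve on worst-case bounds while keeping some protection against error \cite{MV}. Ski rental is the standard example. The best competitive ratio without predictions is $e/(e-1)$ \cite{KMMO}. With them, a skier can be $(1+\varepsilon)$-competitive when the prediction is right (\emph{consistency}) and $O(1/\varepsilon)$-competitive always (\emph{robustness}) \cite{PSK}. The exact tradeoff is known \cite{WZ,BMS}.

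Istrate, Bonchi\c{s} and Bogdan \cite{IBB25} brought this theory to the online games of Engelberg and Naor \cite{EN}. Their agents predict both their own future and the behavior of the others, and pledge money toward a shared license. They analyze the deterministic options of one agent, and leave equilibria and randomization for later work. A companion paper \cite{IBB24} characterizes deterministic equilibria when each agent faces a fixed sequence of pledges by the others, and proposes a notion of equilibrium with predictions. Wang et al.\ \cite{Wang} study a different, cooperative version of group ski rental, without predictions. In \cite{GKST,CCSV} predictions make equilibria more efficient, but there they are given to the designer of the game.

To our knowledge, it has remained open \textbf{whether predictions in the hands of selfish agents are good for the group.} There is reason to expect so. Agents who know each other's needs can finance a public good efficiently by conditional pledges \cite{BL}, and the classical obstacle is private information \cite{MP}, which correct predictions remove. We show that the expectation is false, and compute the loss exactly.

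\textbf{Our Contributions.} We study the full game, in which agents may randomize and any of them may leave at any time. We address three questions.
\begin{shaded}
\begin{itemize}[leftmargin=*]
\item[-] Which levels of consistency and robustness can all agents enjoy at once?
\item[-] What is the least social cost at which they can do so?
\item[-] When does pooling money help?
\end{itemize}
\end{shaded}
Table~\ref{tab} lists the results. In words:
\begin{shaded}
\begin{itemize}[leftmargin=*]
\item[-] Every guarantee available to one skier is available to all agents simultaneously (Theorem~\ref{thm:exist}).
\item[-] \textbf{In large groups, individual consistency $\alpha$ and the best social ratio $s$ satisfy $1/\alpha+1/s=1$} (Theorem~\ref{thm:main}). This holds for every robustness $r=n^{o(1)}$. Communication, mediators and side payments do not improve it.
\item[-] Consequently \textbf{correct predictions can hurt.} On some inputs, every equilibrium with a given consistency below $e/(e-1)$ costs the group more than the equilibrium that ignores predictions (Corollary~\ref{cor:hurt}).
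\item[-] Pooling escapes this law when agents tolerate robustness polynomial in $n$. We give a pooling algorithm with the optimal dependence on $n$ and $r$ (Theorems~\ref{thm:pool} and~\ref{thm:finite}).
\item[-] Deterministic agents with bounded robustness lose a factor linear in $n$ (Theorem~\ref{thm:det}).
\end{itemize}
\end{shaded}

\textbf{Broader Impact.} Economists have long known that better information can lower welfare \cite{Hir}. Here the cause is robustness, the property that makes a learning-augmented algorithm safe to deploy. A robust agent cannot pay long in advance for a predicted need, and a consistent agent cannot pay much for the needs of others. Guarantees certified one agent at a time may therefore leave a shared resource unfunded.

\textbf{Outline.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:large} treats large groups, Section~\ref{sec:pool} finite groups, and Section~\ref{sec:det} deterministic agents. Sections~\ref{sec:lim} and~\ref{sec:conc} discuss what remains open. Complete proofs are in the Supplemental Material.

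\begin{table}[ht]
\centering
\caption{Best worst-case social ratio of an equilibrium under correct predictions. Arrows denote limits as $n\to\infty$. The theorems give the exact hypotheses.}
\label{tab}
\smallskip
\begin{tabular}{lllll}
\toprule
Agents & Consistency & Robustness & Social ratio & Result\\
\midrule
randomized & $e/(e-1)$ & $e/(e-1)$ & $\to e$ (no predictions needed) & Thm.~\ref{thm:main}\\
randomized & $\alpha$ & $n^{o(1)}$ & $\to\alpha/(\alpha-1)$ & Thm.~\ref{thm:main}\\
randomized & $1+\varepsilon$ & $r\ge(8/\varepsilon)^3$ & $\Theta(\min\{\frac1\varepsilon,1+\frac{\log n}{\log r}\})$ & Thm.~\ref{thm:finite}\\
randomized & $1+o(1)$ & $n^\beta$, $1/\beta\notin\mathbb N$ & $\to\lceil1/\beta\rceil$ & Thm.~\ref{thm:finite}\\
deterministic & $1+\varepsilon$ & $r\ge3/\varepsilon$ & $\Theta(1+n/r)$ & Thm.~\ref{thm:det}\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

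For $c>1$ let
\[
c^*=\frac{c}{c-1},\qquad \psi(c)=c\ln c^*=\sum_{k\ge1}\frac{c^{1-k}}{k}.
\]
The series shows that $\psi$ is strictly decreasing and that
\begin{equation}\label{eq:psi}
1+\frac1{2c}\le\psi(c)\le1+\frac1{2(c-1)}\le c^*.
\end{equation}
Call a pair $(\alpha,r)$ \emph{feasible} if $r>1$ and $\psi(r)\le\alpha\le r$. The first inequality on $\alpha$ is the known condition for one randomized skier to be $\alpha$-consistent and $r$-robust \cite{PSK,WZ,BMS}. The second loses nothing, since an $r$-robust algorithm is $r$-consistent.

\subsection{Multiagent ski rental and equilibria with predictions}

In \cite{IBB25} the license costs $B$ and rent is $1$ per day. As is customary for randomized ski rental, we divide time and money by $B$ and work in continuous time. Section~\ref{app:discrete} carries the main theorem back to integer days and pledges.

\begin{definition}[Multiagent ski rental]
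An \emph{input} is a vector $T\in[0,\infty)^n$ of \emph{horizons}. Agent $i$ is active during $[0,T_i]$. A \emph{schedule} is an upper semicontinuous function $f:[0,\infty)\to[0,1]$ with $f(0)=0$, giving the amount pledged at each time. Given schedules $f_1,\dots,f_n$, the license is bought at time
\[
\tau=\min\Big\{t:\sum_{j:\,T_j\ge t}f_j(t)\ge1\Big\},
\]
with $\tau=\infty$ if there is no such time. Agent $i$ pays $\min(T_i,\tau)$ in rent, and also pays $f_i(\tau)$ if $\tau\le T_i$.
\end{definition}

Semicontinuity ensures that the minimum exists. An agent with $T_i=0$ is absent. As in \cite{IBB25}, agents observe only whether the license has been bought, so a schedule is a complete strategy.

Agents receive a \emph{forecast} $x\in[0,\infty)^n$ of $T$. The self-prediction of agent $i$ is $x_i$. The other coordinates, together with the other agents' algorithms, form its others' prediction. An \emph{algorithm} maps a forecast to a random schedule, and different agents use independent coins.

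Fix a profile of algorithms. Let $C_i(T,x)$ be the expected cost of agent $i$. Let $\OPT_i(T,x)$ be the infimum of its expected cost over all schedules, the other algorithms being unchanged. This benchmark knows the true input and the other algorithms, but not their coins. Note that $\OPT_i(T,x)\le\min(T_i,1)$.

Following the proposal of \cite{IBB25,IBB24}, we describe an equilibrium by the guarantees that each agent obtains against the others.

\begin{definition}
A profile is an \emph{$(\alpha,r)$-equilibrium} if for all $i$, $T$ and $x$,
\[
C_i(T,T)\le\alpha\,\OPT_i(T,T)\qquad\text{and}\qquad C_i(T,x)\le r\,\OPT_i(T,x).
\]
\end{definition}

The \emph{social cost} is $\SC(T,x)=\sum_iC_i(T,x)$, and the social optimum is $\SO(T)=\min(1,\sum_iT_i)$. Their quotient is the \emph{social ratio}.

\begin{definition}
The \emph{price of stability} (cf.\ \cite{ADK}) is
\[
\PoS_n(\alpha,r)=\inf_{(\alpha,r)\text{-equilibria}}\ \sup_{T\ne0}\ \frac{\SC(T,T)}{\SO(T)}.
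\]
We write $\PoS^{\det}_n(\alpha,r)$ when only deterministic algorithms are allowed.
\end{definition}

\begin{observation}
The definition favors predictions: it takes the best equilibrium, and measures social cost only when the forecast is correct. Our lower bounds therefore also hold for the worst equilibrium, and for agents whose forecasts may disagree.
\end{observation}

\section{Multiagent Ski Rental in Large Groups}\label{sec:large}

\subsection{Baseline: Equilibria without Pooling}

It is not enough for every agent to run an optimal single-agent algorithm on its self-prediction. An agent with a long horizon would hurry to buy, which is a poor response when someone else is about to do so. We use instead a family of algorithms that change speed once.

Fix a feasible pair $(a,r)$ and $y\in[0,\infty]$. Let $c_y(t)=a$ for $t<y$ and $c_y(t)=r$ for $t\ge y$. Define a continuous distribution function $G_y$ by
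\[
G_y(0)=0,\qquad G_y'(t)+1-G_y(t)=c_y(t)\quad\text{until $G_y$ reaches }1.
\]
Algorithm $A_y$ pledges $1$ at a random time drawn from $G_y$, and $0$ at all other times. A lone agent with horizon $h$ that runs $A_y$ has expected cost
\[
\kappa_y(h)=G_y(h)+\int_0^h(1-G_y(t))\,dt.
\]
Thus it spends at rate $c_y$ until it is sure to have bought. Describing an algorithm by its spending rate is standard \cite{KMMO,LPR}.

\begin{lemma}\label{lem:single}
For all $y$ and $h$:
\begin{enumerate}[label=(\alph*)]
\item $\kappa_y(h)\le r\min(h,1)$;
\item $\kappa_y(h)\le a\,(\min(h,y)+\one[h\ge y])$;
\item $G_y(y+1)=1$ if $y<\infty$, and $a-1\le G_y'\le r$ while $G_y<1$.
\end{enumerate}
\end{lemma}

By (b), $A_y$ is within a factor $a$ of the rule ``buy at time $y$'' on every horizon. Kim and Fan \cite{KF} optimize against the best such rule for one skier with a given distribution of horizons. Here that distribution is produced by the other agents. Algorithm~\ref{alg:vol} resolves the circularity by letting only the longest-lived agent speed up, as in the volunteering game of \cite{BS}.

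\begin{algorithm}[ht]
\caption{Volunteering, for a feasible pair $(\alpha,r)$ and a forecast $x$.}\label{alg:vol}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $a=\alpha$ if $\sum_ix_i\ge1$, and $a=\min(\alpha,\alpha^*)$ otherwise. Use the family $A_y$ for the pair $(a,r)$.
\item The \emph{leader} is the agent with the largest $x_i$, ties broken by index. Every other agent runs $A_\infty$.
\item The leader finds the best time $y\in[0,\infty]$ at which to buy alone, assuming that $T=x$ and that the others follow step 2. It runs $A_y$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:exist}
Let $1<\alpha\le r$ and $n\ge1$. An $(\alpha,r)$-equilibrium exists if and only if $\alpha\ge\psi(r)$. In that case Algorithm~\ref{alg:vol} is one. Its social ratio is at most $\alpha^*$ when the forecast is correct, and at most $\max(r,\alpha^*)$ always.

If $\alpha=\psi(r)$, the equilibrium is exact: no agent can improve its consistency or its robustness, by any change of algorithm, without worsening the other.
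\end{theorem}

\begin{example}\label{ex:classical}
For $\alpha=r=e/(e-1)$, every $A_y$ is the classical randomized algorithm of \cite{KMMO}, and the forecast plays no role. So independent copies of that algorithm form a competitive ratio equilibrium, with social ratio at most $\alpha^*=e$.
\end{example}

\subsection{No Equilibrium Does Better}

Algorithm~\ref{alg:vol} never pools money, although pooling is what the game offers. We now show that in large groups nothing is lost by this.

For $K>1$ and $0<\gamma<1$, call an input \emph{$(K,\gamma)$-spread} if
\[
\sum_{i:\ t\le T_i<Kt}T_i\le\gamma\qquad\text{for every }t>0.
\]
Consider such an input at time $t$. The agents with $T_i\ge Kt$ may have much to gain from the license, but robustness keeps them from paying much so early. The other active agents gain at most $\gamma$ in total. The rest of the price must come out of the slack $\alpha-1$.

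\begin{lemma}\label{lem:spread}
Let $T$ be $(K,\gamma)$-spread, with $V=\sum_iT_i>0$. Let $\alpha>1$ and $b=1-1/\alpha$. In every $(\alpha,r)$-equilibrium,
\begin{equation}\label{eq:spread}
\SC(T,T)\ge\frac{1-\gamma-rV/K}{b+(1-\gamma)/V}.
\end{equation}
Moreover, for integers $m\ge1$ and $K\ge2$ with $n\ge2K^{m-1}$, there is an input on which every $(\alpha,r)$-equilibrium has
\begin{equation}\label{eq:lower}
\SC(T,T)\ge\frac{1-(r/K)\sqrt{m/b}}{\big(\sqrt b+1/\sqrt m\big)^2}.
\end{equation}
\end{lemma}

\begin{theorem}[Main theorem]\label{thm:main}
Fix $\alpha>1$. Let $r=r(n)=n^{o(1)}$, for instance a constant, with $(\alpha,r)$ feasible. Then
\[
\lim_{n\to\infty}\PoS_n(\alpha,r)=\frac{\alpha}{\alpha-1}.
\]
\end{theorem}

\begin{corollary}\label{cor:hurt}
Fix a feasible pair $(\alpha,r)$ with $\alpha<e/(e-1)$. For all large $n$ there is an input on which every $(\alpha,r)$-equilibrium, given the correct forecast, has strictly larger social cost than the predictionless equilibrium of Example~\ref{ex:classical}.
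\end{corollary}

For instance, if every agent is to be within $10\%$ of its best response, the group's guarantee worsens from $e$ to $11$.

\begin{example}
Horizons that follow Zipf's law are already hard. The input $T_i=\gamma/(i(1+\ln K))$ is $(K,\gamma)$-spread. For $K=\ln^2n$ and fixed $r$ and $\gamma$, we have $V\to\infty$ and $rV/K\to0$. So the right side of \eqref{eq:spread} tends to $(1-\gamma)\alpha^*$.
\end{example}

\begin{observation}
\textbf{Changing the pledging rules does not help.} The proof of Lemma~\ref{lem:spread} uses only three properties of the rules.
\begin{enumerate}[label=(\roman*)]
\item An agent can refuse all payments other than rent. It can also pretend to leave, and still use a license that was already bought.
\item Whether the license is bought by time $u$ does not depend on whether an agent leaves at $u$ or later.
\item Net payments, excluding rent, total at least $1$ if the license is bought and at least $0$ otherwise.
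\end{enumerate}
The lower bound thus holds for every mechanism with these properties, including ones with communication, shared randomness, refunds or side payments.
\end{observation}

\section{Trading off Robustness for Social Cost}\label{sec:pool}

The hard input has many time scales, separated by factors larger than $r$. A group of $n$ agents has room for only about $\log n/\log r$ such scales. We now give an algorithm whose social ratio is of that order. Throughout this section,
\begin{equation}\label{eq:params}
0<\varepsilon\le\tfrac12,\qquad r\ge(8/\varepsilon)^3,\qquad \eta=\varepsilon/5,\qquad p=\eta^2,\qquad \rho=\frac{r}{2\ln r}.
\end{equation}

The difficulty is that pooling is fragile. The natural way to deter free riding is to make the pledges add up to exactly the price. But if one small contributor is missing, the purchase fails, while the offline benchmark closes the small gap and buys cheaply. This destroys robustness.

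Algorithm~\ref{alg:pool} leaves a gap $L(t)$ on purpose, and lets it grow. Each agent pledges the rent it still expects to pay before a deadline, so it gains nothing by stalling. Agents close the gap at random times, chosen so that it is still open at time $t$ with probability $p/L(t)$. The pool then succeeds with probability about $1-p$. Yet a plan to close the gap at any fixed time costs at least $p$ in expectation, which keeps the benchmark from being too cheap.

\begin{algorithm}[ht]
\caption{Pooling with a growing gap, for a forecast $x$.}\label{alg:pool}
\begin{enumerate}[leftmargin=*,itemsep=1pt]
\item Let $R(t)=\sum_i\min(x_i,t)$. Let $t_0$ be the least $t\in(0,\frac1{\rho-1}]$ with $R(\rho t)-R(t)=1$. If there is none, run Algorithm~\ref{alg:vol} for the pair $(1+\eta,1/\eta)$ and skip the other steps.
\item Let $t_1=\rho t_0$ and $d_i=\min(x_i,t_1)$. For $t\in[t_0,t_1]$ let
\[
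w_i(t)=(d_i-t)^+,\qquad L(t)=1-\textstyle\sum_iw_i(t).
\]
Let $I=\{t\in[t_0,t_1]:p\le L(t)\le1-p\}$.
\item \emph{Standing pledge.} At every $t\in I$, agent $i$ pledges $w_i(t)$.
\item \emph{Top-up.} Agent $i$ has a private Poisson clock that runs during $I$ at rate
\[
h_i(t)=\frac{w_i(t)}{1-L(t)}\cdot\frac{L'(t)}{L(t)}.
\]
At the instant of its first ring, agent $i$ raises its pledge by $L(t)$.
\item \emph{Overstay.} Agent $i$ draws an exponential variable $\xi_i$ of mean $1$. If $x_i+\xi_i<t_1$, it pledges $1$ at that time.
\item \emph{Fallback.} From time $t_1$ on, run Algorithm~\ref{alg:vol} for the pair $(1+\eta,1/\eta)$ and the forecast $((x_i-t_1)^+)_i$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:pool}
Assume \eqref{eq:params}, and let $N$ be the minimum of $m+2n/\rho^m$ over integers $m\ge1$. Algorithm~\ref{alg:pool} is a $(1+\varepsilon,r)$-equilibrium. Its social ratio is at most $(1+\varepsilon)N$ when the forecast is correct, and at most $\max(r,\,N+3+5/\varepsilon)$ always.
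\end{theorem}

The better of our two algorithms is optimal up to a constant factor. For polynomial robustness and consistency close to $1$, the constant is optimal as well.

\begin{theorem}\label{thm:finite}
Assume \eqref{eq:params} and $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item With absolute implied constants,
\[
\PoS_n(1+\varepsilon,r)=\Theta\Big(\min\Big\{\frac1\varepsilon,\ 1+\frac{\log n}{\log r}\Big\}\Big).
\]
The lower bound holds for every feasible pair $(1+\varepsilon,r)$ with $\varepsilon\le\frac12$.
\item Fix $\beta>0$ with $1/\beta$ not an integer. If $r=n^\beta$ and $\varepsilon\to0$ as $n\to\infty$, then $\PoS_n(1+\varepsilon,r)\to\lceil1/\beta\rceil$.
\end{enumerate}
\end{theorem}

\section{Multiagent Ski Rental with Deterministic Agents}\label{sec:det}

For deterministic algorithms, the class studied in \cite{IBB25,IBB24}, the fragility of pooling cannot be repaired.

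\begin{theorem}\label{thm:det}
For all $1<\alpha\le r$ we have $\PoS_n^{\det}(\alpha,r)\ge n/(2\alpha r)$. If $0<\varepsilon\le1$ and $r\ge3/\varepsilon$, then $\PoS_n^{\det}(1+\varepsilon,r)\le1+3n/r$. Hence in this range $\PoS_n^{\det}(1+\varepsilon,r)=\Theta(1+n/r)$.
\end{theorem}

For one skier, randomization improves the competitive ratio from $2$ to $e/(e-1)$. For a group with fixed individual guarantees, it improves the social ratio from $\Theta(n)$ to a constant.

\section{Limitations}\label{sec:lim}

Theorems~\ref{thm:exist} and~\ref{thm:main} cover all feasible pairs, but Theorem~\ref{thm:pool} needs $r\ge(8/\varepsilon)^3$. For smaller $r$ and finite $n$, our bounds match only when $1/\varepsilon=O(1+\log n/\log r)$.

Our pooling algorithms also need a common forecast, and we analyze them only in continuous time. Algorithm~\ref{alg:vol} stays robust when forecasts disagree.

Finally, our benchmark does not see the other agents' coins, as is usual for mixed equilibria. The lower bounds carry over to a benchmark that sees them. We do not claim this for the randomized upper bounds.

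\section{Conclusions and Open Problems}\label{sec:conc}

We determined when equilibria with predictions exist in multiagent ski rental, and what the best of them cost a large group. Individual and social guarantees are conjugate: improving one necessarily worsens the other.

Three questions remain. What is the price of stability for finite $n$ when $r=\Theta(1/\varepsilon)$? How much of Theorem~\ref{thm:pool} survives when each agent has its own forecast? And what replaces the law $1/\alpha+1/s=1$ when there are many things to buy, as in online facility location or network design?

\appendix
\section{Supplemental Material: Proofs}

\subsection{Proof of Lemma~\ref{lem:single}}

With a constant spending rate $c$, the solution is $G(t)=(c-1)(e^t-1)$. It reaches $1$ at time $\ln c^*$, after a total spending of $\psi(c)$. Comparing solutions of the linear equation gives $G_y\ge G_\infty$ and $G_y(y+s)\ge G_0(s)$.

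Put $\lambda=\ln r^*=\psi(r)/r$. By feasibility, $\lambda\le1$. The function $G_y$ reaches $1$ by time $y+\lambda$, and before that $G_y'=G_y+c_y-1$. This gives (c). The spending rate before $y$ is at most $a$, and the total spending after $y$ is at most $r\lambda=\psi(r)\le a$. This gives (b).

For (a), clearly $\kappa_y(h)\le rh$. Also
\[
\kappa_y(h)\le1+\int_0^\infty(1-G_y)\le1+\int_0^\infty(1-G_\infty)=\psi(a)\le\psi(\psi(r)).
\]
It remains to show that $\psi(\psi(r))\le r$. An equivalent inequality is used in \cite{PSK}; here is a proof. Since $\lambda\le1$, and $ze^{-z}\le1/e$ for $z=1/\lambda$,
\[
\lambda-1+e^{-\lambda}=\lambda^2\int_0^1(1-u)e^{-\lambda u}\,du\ \ge\ \frac{\lambda^2}{e}\ \ge\ \lambda e^{-1/\lambda}.
\]
Hence $\psi(r)=\lambda/(1-e^{-\lambda})\ge1/(1-e^{-1/\lambda})$, that is, $\ln(\psi(r)^*)\le1/\lambda$. So $\psi(\psi(r))\le\psi(r)/\lambda=r$. \qed

\subsection{Proof of Theorem~\ref{thm:exist}}

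\textbf{Necessity.} This is the single-agent bound of \cite{WZ,BMS}; we recall the argument. Let $\lambda=\ln r^*$ and $M=\lambda+1$. Suppose that all agents but one are absent, and that the forecast gives this agent horizon $M$ and the others $0$. Let $G$ be the distribution function of the first time it pledges $1$.

Robustness gives $G(t)+\int_0^t(1-G)\le rt$ for all $t$. By Gr\"onwall's inequality, $G(t)\le(r-1)(e^t-1)$. On horizon $M$ the benchmark is at most $1$, while the cost is
\[
G(M)+\int_0^M(1-G)\ \ge\ 1+\int_0^\lambda(1-G)\ \ge\ r\lambda=\psi(r).
\]
So $\alpha\ge\psi(r)$. The argument applies to any algorithm of any agent, whatever the others run. As $\psi$ is strictly decreasing, the last assertion of the theorem will follow once we show that Algorithm~\ref{alg:vol} is an $(\alpha,r)$-equilibrium.

\medskip\noindent\textbf{Reduction to a random horizon.} The pair $(a,r)$ in step 1 is feasible, because $\alpha^*\ge r^*\ge\psi(r)$.

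Fix $T$ and $x$. Let $\sigma_i$ be the first time at which an active agent other than $i$ pledges $1$, and let $H_i=\min(T_i,\sigma_i)$. This variable is independent of the coins of $i$. So if $i$ runs $A_y$, then $C_i=\E\,\kappa_y(H_i)$.

Put $Q_i(t)=\Pr[H_i\ge t]$, with $Q_i(\infty)=0$, and
\[
J_i(u)=\E\big[\min(H_i,u)+\one[H_i\ge u]\big]=\int_0^uQ_i+Q_i(u).
\]
The function $J_i$ is continuous on $[0,T_i]$ and constant afterwards, so it attains its minimum on $[0,\infty]$. The leader's time $y$ in step 3 is a minimizer of its own function for $T=x$.

The others pledge only $0$ or $1$. Hence a schedule that first reaches $1$ at time $u$ costs at least $J_i(u)$, and
\begin{equation}\label{eq:J}
\OPT_i\ \ge\ \min_uJ_i(u)\ \ge\ \E\min(H_i,1).
\end{equation}
Lemma~\ref{lem:single}(a) now gives $C_i\le r\,\OPT_i$.

\medskip\noindent\textbf{Consistency.} Let $T=x$, and say the leader is agent $1$. By Lemma~\ref{lem:single}(b), $C_1\le aJ_1(y)$ and $C_i\le aJ_i(\infty)$ for $i\ne1$. It suffices to show that $\infty$ minimizes $J_i$ for $i\neq1$, that is,
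\begin{equation}\label{eq:wait}
\int_u^\infty Q_i\le Q_i(u)\qquad\text{for all }u\ge0.
\end{equation}

\emph{Case $u>x_i$.} Both sides vanish.

\emph{Case $u\ge y$.} The leader is active whenever $i$ is, and it pledges by time $y+1$. So the nonincreasing function $Q_i$ vanishes after $y+1\le u+1$, and \eqref{eq:wait} follows.

\emph{Case $u<y$ and $u\le x_i$.} Agents $1$ and $i$ have the same distribution function up to time $y$. So $Q_i=Q_1$ on $[0,\min(y,x_i)]$, and $Q_i\le Q_1$ on $[0,y]$. Using the previous case at $y$, and then $J_1(y)\le J_1(u)$, we get
\[
\int_u^\infty Q_i\ \le\ \int_u^yQ_1+Q_1(y)\ =\ J_1(y)-\int_0^uQ_1\ \le\ Q_1(u)=Q_i(u).
\]
Thus every agent satisfies
\begin{equation}\label{eq:volcons}
C_i(x,x)\le a\min_uJ_i(u)\le a\,\OPT_i(x,x).
\end{equation}

\medskip\noindent\textbf{Social cost.} For arbitrary $T$ and $x$, let $S(t)=\Pr[\tau>t]$ and let $k(t)$ be the number of active agents. By Lemma~\ref{lem:single}(c), each active agent buys with hazard rate at least $a-1$. So $-S'\ge(a-1)kS$ almost everywhere, and the expected total rent $\int kS$ is at most $1/(a-1)$. Almost surely no two agents pledge at the same time. Therefore
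\begin{equation}\label{eq:volsc}
\SC(T,x)\le1+\frac1{a-1}=a^*.
\end{equation}

Let $T=x$. If $\sum_iT_i\ge1$, then $a=\alpha$ and the social ratio is at most $\alpha^*$. Otherwise \eqref{eq:volcons} gives $\SC\le a\sum_iT_i\le\alpha^*\SO$.

For arbitrary $x$ we have both $\SC\le r\sum_iT_i$ and $\SC\le a^*\le\max(\alpha,\alpha^*)$. So the social ratio is at most $\max(r,\alpha^*)$. \qed

\subsection{Proof of Lemma~\ref{lem:spread}}

Run the equilibrium on input $T$ with forecast $T$. Let $\tau$ be the time of purchase, $P=\Pr[\tau<\infty]$, and $\Rent$ the expected total rent. Then
\begin{equation}\label{eq:account}
\SC\ge\Rent+P,\qquad \Rent\ge\sum_iT_i\Pr[\tau>T_i]\ge(1-P)V.
\end{equation}

Consider the deviation in which agent $i$ follows its algorithm up to time $T_i/K$ and pledges nothing afterwards. Its cost up to that time equals its cost on the input where $T_i$ is replaced by $T_i/K$ and the forecast is still $T$. On that input its benchmark is at most $T_i/K$. By robustness, this part of the cost is at most $rT_i/K$ in expectation.

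Afterwards the agent pays nothing if $\tau\le T_i/K$, and at most $T_i$ otherwise. The deviation is a mixture of schedules, so consistency gives
\[
\frac{C_i}{\alpha}\ \le\ \OPT_i\ \le\ \frac{rT_i}{K}+T_i\Pr[\tau>T_i]+T_i\Pr[\tau\le T_i<K\tau].
\]
Sum over $i$. Since $T$ is spread, $\sum_iT_i\one[\tau\le T_i<K\tau]\le\gamma\,\one[\tau<\infty]$ in every outcome. With \eqref{eq:account} we obtain
\[
\frac{\SC}{\alpha}\ \le\ \frac{rV}{K}+\Rent+\gamma P\ \le\ \frac{rV}{K}+\SC-(1-\gamma)P.
\]
So $(1-\gamma)P\le b\,\SC+rV/K$. By \eqref{eq:account} we also have $P\ge1-\SC/V$. These two inequalities give \eqref{eq:spread}.

For \eqref{eq:lower}, put $\gamma=1/(1+\sqrt{bm})$. For $j=0,\dots,m-1$ take $K^j$ agents with horizon $\gamma K^{-j}$. This uses at most $2K^{m-1}$ agents; let the others be absent. An interval $[t,Kt)$ contains at most one of the $m$ horizons, so the input is $(K,\gamma)$-spread, with $V=\gamma m$. Now substitute
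\[
\frac{1-\gamma}{V}=\sqrt{b/m},\qquad 1-\gamma=\frac{\sqrt b}{\sqrt b+1/\sqrt m}
\]
into \eqref{eq:spread}. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:hurt}}

Theorem~\ref{thm:exist} gives $\PoS_n(\alpha,r)\le\alpha^*$ for all $n$. For the converse, fix $m\ge2$ and let $K=\lfloor(n/2)^{1/(m-1)}\rfloor$. Then $r/K\to0$. Since $\SO\le1$, inequality \eqref{eq:lower} gives
\begin{equation}\label{eq:liminf}
\liminf_{n\to\infty}\PoS_n(\alpha,r)\ge\big(\sqrt b+1/\sqrt m\big)^{-2}.
\end{equation}
As $m\to\infty$, the right side tends to $1/b=\alpha^*$.

If $\alpha<e/(e-1)$, then $\alpha^*>e$. So for a suitable $m$ and all large $n$, the right side of \eqref{eq:lower} exceeds $e$. The equilibrium of Example~\ref{ex:classical} has social cost at most $e$ on every input. \qed

\subsection{Proof of Theorem~\ref{thm:pool}}

From \eqref{eq:params} we have $\eta\le1/10$ and $r\ge4096$. We will use the consequences
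\begin{equation}\label{eq:facts}
r\ge4\eta^{-3},\qquad \rho\ge3\sqrt r\ge3/\eta,\qquad 1+\ln(1/p)\le\ln r,\qquad 2p\ln(1/p)\le\eta.
\end{equation}
The pair $(1+\eta,1/\eta)$ is feasible by \eqref{eq:psi}. For this pair Algorithm~\ref{alg:vol} always takes $a=1+\eta$.

\medskip\noindent\textbf{The rent before the deadline.} If step 1 finds no $t_0$, set $t_0=1/(\rho-1)$ and $t_1=\rho t_0$ for the analysis. In both cases $t_1\le1+\eta/2$, and by continuity $R(\rho t)-R(t)\le1$ for all $t\le t_0$. Telescoping gives $R(t_1)\le m+R(t_1/\rho^m)\le m+2n/\rho^m$ for every $m\ge1$. Hence
\begin{equation}\label{eq:RN}
R(t_1)\le N.
\end{equation}

Suppose that step 1 finds no $t_0$. An agent with $x_i\ge t_1$ would alone contribute $1$ to $R(t_1)-R(t_0)$, so there is no such agent, and $\sum_ix_i=R(t_1)\le N$. By Theorem~\ref{thm:exist}, the profile is a $(1+\eta,1/\eta)$-equilibrium whose social ratio is always at most $1+1/\eta\le r$. Under a correct forecast $\SC\le(1+\eta)\sum_ix_i$, so the social ratio is at most $(1+\eta)N$. This proves the theorem in this case.

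From now on assume that $t_0$ exists. On $[t_0,t_1]$, the function $L(t)=R(t)-R(t_0)$ is continuous, piecewise linear and nondecreasing, and goes from $0$ to $1$. So $I$ is a closed interval $[s_0,s_1]$. On $I$ we have $\sum_ih_i=L'/L$. Therefore
\begin{equation}\label{eq:survive}
\Pr[\text{no clock rings by time }t]=\frac{p}{L(t)}\quad(t\in I),\qquad
\Pr[\text{no clock ever rings}]=\frac p{1-p}.
\end{equation}
Almost surely the random times in steps 4--6 are all distinct.

\medskip\noindent\textbf{Cost under a correct forecast.} Let $T=x$. Step 5 has no effect, and every agent with $w_i(t)>0$ is active at time $t$. So the first ring buys the license.

Apart from top-ups, agent $i$ spends exactly $d_i$ up to time $t_1$. Indeed, a purchase at $t\le d_i$ costs it $t+w_i(t)=d_i$, and otherwise it pays rent $d_i$. By \eqref{eq:survive}, its expected top-up payment is
\[
\int_I\frac pL\,h_i\,L\,dt\ \le\ p\,w_i(t_0)\int_p^{1-p}\frac{dz}{z(1-z)}\ \le\ 2p\ln(1/p)\,w_i(t_0)\ \le\ \eta\,w_i(t_0).
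\]

Let $W_i\le1$ be the value $\min_uJ_i(u)$ in the fallback game. It is $0$ if $x_i\le t_1$. The fallback is reached with probability $p/(1-p)$. By \eqref{eq:volcons}, and since $w_i(t_0)\le d_i$ and $p=\eta^2$,
\begin{equation}\label{eq:poolcost}
C_i\ \le\ (1+\eta)d_i+\frac p{1-p}(1+\eta)W_i\ \le\ \frac{d_i+pW_i}{1-\eta}.
\end{equation}

We have $\sum_id_i=R(t_1)$ and $\sum_iw_i(t_0)=1$. So \eqref{eq:volsc} and \eqref{eq:RN} give
\[
\SC\ \le\ N+\eta+\frac p{1-p}\Big(1+\frac1\eta\Big)\ \le\ N+3\eta\ \le\ (1+\varepsilon)N.
\]
Here $\SO=1$, so this is the claimed social ratio.

\medskip\noindent\textbf{Consistency.} Still with $T=x$, we claim that
\begin{equation}\label{eq:poolopt}
\OPT_i\ge\min(1,\ d_i+pW_i).
\end{equation}
Fix a schedule $f$ for agent $i$. Let $y$ be the first time in $[0,d_i]$ at which $f$ and the standing pledges of the others total at least $1$, with $y=\infty$ if there is none. This time is not random. If $y<s_0$, the agent surely pays $1$.

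Let $y\ge s_0$. If $y$ is finite, then $f(y)\ge w_i(y)+L(y)$. This is clear for $y\in I$, and otherwise $f(y)=1$. A purchase at any other time $t\le d_i$ needs a top-up by another agent. The others then pledge $1-w_i(t)$ in total, so $f(t)\ge w_i(t)$. Thus, almost surely, agent $i$ spends at least $d_i$ by time $d_i$. We bound its additional cost.
\begin{itemize}[leftmargin=*]
\item[-] Suppose $y$ is finite. With probability at least $p/L(y)$, no other clock rings by time $y$. The agent then spends at least $d_i+L(y)$. So the expected additional cost is at least $p\ge pW_i$.
\item[-] Suppose $y=\infty$. We may assume $x_i>t_1$, since otherwise $W_i=0$. With probability at least $p$, no other clock rings and the fallback is reached. There the agent pays at least $W_i$ in expectation, by the argument for \eqref{eq:J}.
\end{itemize}
This proves \eqref{eq:poolopt}. Since $d_i+pW_i\le t_1+p\le1+\eta$, inequalities \eqref{eq:poolcost} and \eqref{eq:poolopt} give
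\[
C_i\le\frac{1+\eta}{1-\eta}\,\OPT_i\le(1+\varepsilon)\OPT_i.
\]

\medskip\noindent\textbf{Robustness.} Now let $T$ be arbitrary, and fix $i$. Call the pledges of steps 5 and 6 \emph{solo pledges}. Let $H$ be the minimum of $T_i$ and the first time at which another active agent makes a solo pledge. It is independent of all top-up clocks and of the coins of $i$.

The rent and solo payments of $i$ are at most what it would pay if it were alone, had horizon $H$, and made only its solo pledges. Alone, it spends at expected rate at most $2$ before time $t_1\le2$. By Lemma~\ref{lem:single}(a), its expected cost on horizon $h$ is therefore at most
\[
2\min(h,t_1)+\frac1\eta\min(h,1)\le\frac2\eta\min(h,1).
\]

A standing pledge or top-up is paid only if $H\ge t_0$. The standing pledge is at most $w_i(t_0)\le\rho t_0$. The expected size of the top-up, whether paid or not, is at most
\[
\int_Ih_iL\,dt\le w_i(t_0)\int_p^{1-p}\frac{dz}{1-z}\le\rho t_0\ln(1/p).
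\]
By \eqref{eq:facts}, $\rho(1+\ln(1/p))\le r/2$. So
\begin{equation}\label{eq:robcost}
C_i\le\frac2\eta\,\E\min(H,1)+\frac r2\,t_0\Pr[H\ge t_0].
\end{equation}

We bound the benchmark in two ways. If $H\ge t_0$, no other active agent pledges before $t_0$. Agent $i$ then either rents until $t_0$ or pays $1\ge t_0$. Hence
\begin{equation}\label{eq:opt1}
\OPT_i\ge t_0\Pr[H\ge t_0].
\end{equation}

Next, fix a schedule $f$. Let $y$ be the first time at which $f$ and the standing pledges of the other \emph{active} agents total at least $1$, with $y=\infty$ if there is none. Again $y$ is not random. Put $g=L(y)$ if $y\in I$, and $g=1$ otherwise. Absences only widen the gap, so $f(y)\ge g$ when $y$ is finite.

By \eqref{eq:survive}, the event that no other clock rings by time $y$ has probability at least $p/g$. It is independent of $H$. On this event the agent pays rent $H$ if $H<y$, and pays $f(y)\ge g$ if $H\ge y$. Either way it pays at least $g\min(H,1)$. Hence
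\begin{equation}\label{eq:opt2}
\OPT_i\ge p\,\E\min(H,1).
\end{equation}
Combining \eqref{eq:robcost}--\eqref{eq:opt2} with \eqref{eq:facts} gives $C_i\le(2\eta^{-3}+r/2)\OPT_i\le r\,\OPT_i$.

\medskip\noindent\textbf{Social cost under an arbitrary forecast.} The pledges paid total at most $2$, almost surely. We split the rent into three parts.
\begin{itemize}[leftmargin=*]
\item[-] Rent paid by each agent $i$ before time $d_i$ totals at most $R(t_1)\le N$.
\item[-] Any other rent before $t_1$ is paid by agents who have outlived their forecast. Each of them buys with hazard rate $1$. As in the proof of \eqref{eq:volsc}, this rent has expectation at most $1$.
\item[-] In the same way, rent after $t_1$ has expectation at most $1/\eta$.
\end{itemize}
So $\SC\le N+3+5/\varepsilon$. Robustness also gives $\SC\le r\sum_iT_i$, and the last claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

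(a) Since $\rho\ge\sqrt r$, taking $m=\lceil\log n/\log\rho\rceil$ shows that $N=O(1+\log n/\log r)$. The upper bound follows from Theorems~\ref{thm:exist} and~\ref{thm:pool}.

For the lower bound, let $(1+\varepsilon,r)$ be any feasible pair with $\varepsilon\le1/2$. Apply \eqref{eq:lower} with
\[
K=\lceil4r/\varepsilon\rceil,\qquad m=\min\big\{\lfloor1/\varepsilon\rfloor,\ 1+\lfloor\log_K(n/2)\rfloor\big\}.
\]
We have $\varepsilon/2\le b\le\varepsilon\le1/m$. So the numerator in \eqref{eq:lower} is at least $1/2$, and the denominator is at most $4/m$. Thus $\PoS_n\ge m/8$.

Feasibility gives $r\ge e/(e-1)$ and, by \eqref{eq:psi}, $1/\varepsilon\le2r$. Hence $\log K=O(\log r)$, which proves the bound.

\smallskip
(b) Let $m=\lceil1/\beta\rceil$. Since $\beta m>1$, we have $n/\rho^m\to0$. Theorem~\ref{thm:pool} gives $\limsup\PoS_n\le m$.

The lower bound is trivial for $m=1$. For $m\ge2$, take $K=\lfloor(n/2)^{1/(m-1)}\rfloor$. Since $\beta(m-1)<1$, we have $r/K\to0$, so \eqref{eq:liminf} holds for every fixed $\alpha>1$. For large $n$, a $(1+\varepsilon,r)$-equilibrium is an $(\alpha,r)$-equilibrium. Letting $\alpha\to1$ gives $\liminf\PoS_n(1+\varepsilon,r)\ge m$. \qed

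\subsection{Proof of Theorem~\ref{thm:det}}

\textbf{Lower bound.} Let $0<v<1/(2\alpha r)$, and let $f_1,\dots,f_n$ be the schedules for the forecast $x=(v,\dots,v)$. Suppose that on input $x$ the license is bought, at a time $\tau\le v$. By consistency, $\tau+f_i(\tau)\le\alpha v<1$ for every $i$.

Let $k$ be the largest index with $f_1(\tau)+\dots+f_k(\tau)<1$. Then $1\le k<n$, and this sum falls short of $1$ by at most $f_{k+1}(\tau)\le\alpha v$.

Keep the forecast, and take the input with $T_1=1$, $T_2=\dots=T_k=\tau$, and all other agents absent. There is no purchase up to time $\tau$. Afterwards agent $1$ is alone, so it pays at least $1$. By closing the gap at time $\tau$, it would pay at most $\tau+f_1(\tau)+\alpha v\le2\alpha v<1/r$. This contradicts robustness.

So the license is not bought on input $x$, and the social ratio is at least $nv$. Now let $v\to1/(2\alpha r)$.

\medskip\noindent\textbf{Upper bound.} Put $\lambda=3/r\le\varepsilon$. As in \cite{PSK}, agents wait for time $\lambda$ before acting on the forecast. If $\sum_i(x_i-\lambda)^+\ge1$, choose shares $0\le w_i\le(x_i-\lambda)^+$ that sum to $1$. Otherwise let all $w_i=0$. Agent $i$ pledges $w_i$ at time $\lambda$ and $1$ at time $2$.

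An agent with $T_i<\lambda$ pays $T_i$, which is optimal. Any other agent pays at most $3$ and has $\OPT_i\ge\lambda$. So the profile is $r$-robust.

Let $T=x$. If the shares sum to $1$, then $C_i=\min(x_i,\lambda)+w_i$. Otherwise every $x_i<1+\lambda$, and $C_i=x_i$. In both cases $C_i\le\min(x_i,1+\lambda)$.

A deviating agent either buys alone and pays at least $1$, or is active at a purchase at time $\lambda$ and pledges at least its share, or rents until $\min(x_i,2)$. So $\OPT_i\ge\min(1,C_i)$, and the profile is $(1+\lambda)$-consistent. Finally, $\SC\le\min(\sum_ix_i,\,1+n\lambda)$, so the social ratio is at most $1+3n/r$. \qed

\subsection{The main theorem for integer days and pledges}\label{app:discrete}

Consider the game of \cite{IBB25} with integer price $B$, absent agents being allowed. Divide time and money by $B$, so that day $d$ is the interval $((d-1)/B,\,d/B]$. We show that both bounds of Theorem~\ref{thm:main} persist, up to errors in the three ratios that vanish as $B\to\infty$ for fixed $n$ and $r$.

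The proof of \eqref{eq:spread} applies unchanged when every $T_i/K$ is a whole number of days. For the input behind \eqref{eq:lower}, round $\gamma$ down to a multiple of $K^m/B$. This changes the bound by $o(1)$.

For Algorithm~\ref{alg:vol}, let each agent pledge the full price on the day that contains its random time. Put $q_i=\Pr[\sigma_i\le T_i]$.
\begin{itemize}[leftmargin=*]
\item[-] The cost of $i$ can rise only when $\sigma_i\le T_i$ and its own random time falls on the same day as $\sigma_i$. Densities are at most $r$, so $C_i$ rises by at most $rq_i/B$.
\item[-] Buying on a day $d\le BT_i$ costs at least $J_i((d-1)/B)-q_i/B$, and never buying costs at least $J_i(\infty)-q_i/B$. So the discrete benchmark is at least $\min_uJ_i(u)-q_i/B$.
\end{itemize}
Since $\Pr[\sigma_i\le t]\le nrt$, we have $q_i\le\min(1,nrT_i)$, and \eqref{eq:J} gives
\[
\min_uJ_i(u)\ \ge\ \tfrac12\min\Big(T_i,\frac1{2nr}\Big)\ \ge\ \frac{q_i}{4nr}.
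\]
Hence consistency, robustness and the social ratio each grow by a factor of at most $1+O(nr^2/B)$. \qed

\end{document}
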